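# Federated Learning with Randomly Rotated Updates: The Exact Rate-Distortion Region for a Common Signal in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random rotation is a common first step in compressing the updates of federated learning (FL). Yang, Ding and Yuan followed a shared Haar rotation with Berger–Tung coding and obtained an inner bound on the rate-distortion region of model aggregation. How far can their bound be improved? We answer this question when the updates consist of a common signal plus independent white Gaussian noises and are aggregated with inverse-noise-variance weights. The signal may be non-Gaussian and have memory, provided that it is information stable and its law is known. We first determine, as the dimension grows, the exact region of all fixed-length codes whose encoders see only the rotated updates. It depends on the signal only through its mutual information over a Gaussian channel. We then show that unrestricted codes save at most 1.5 further bits per symbol per device. Closed-form examples show that the Gaussian inner bound can exceed the optimal rotated sum rate by an arbitrarily large factor, and that the rotation itself can cost another such factor at low per-device rates.

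## I. Introduction

In federated learning (FL), devices send compressed local updates to a parameter server (PS), which estimates their weighted average. The updates are correlated across devices. They also have structure across coordinates, such as sparsity or memory.

Yang, Ding and Yuan [1] proposed a model with both features. Each update is a combination of isotropic noises and one base vector with an essentially arbitrary law. Their scheme applies a shared Haar rotation, which makes the updates look white and Gaussian, and then uses Berger–Tung coding. The resulting inner region $\mathcal{RD}^{\rm G}_{\rm in}$ depends only on second moments. No converse is given.

One line of related work concerns the chief executive officer (CEO) problem. For a white Gaussian signal, the region was found in [2], [3]. It also governs the reconstruction of the inverse-variance weighted average [4], and a variant was applied to distributed learning in [5]. For memoryless non-Gaussian signals with a density, non-matching bounds appear in [6], [7].

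Another line concerns codebooks that ignore the structure of the data. Additive Gaussian test channels are a classical tool [8]. Kipnis and Reeves [9] showed that a random spherical code acts like a Gaussian channel. Harbuzova, Ordentlich and Polyanskiy [10] bounded the loss of isotropic random codebooks relative to waterfilling. These results analyze particular codes. They leave open whether a different encoder, acting on the same rotated data, could better serve a decoder that knows the signal law.

We settle this question for a common signal in Gaussian noise (Assumption 1). Our contributions are as follows.

- We determine the region of *rotated codes*, whose encoders are arbitrary functions of the rotated updates and whose decoder is arbitrary (Propositions 1 and 2). The converse is the main result.
- We show that this region is within 1.5 bits per symbol per device of the unrestricted region (Proposition 3). No such constant exists for $\mathcal{RD}^{\rm G}_{\rm in}$.
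- For symmetric systems, we determine exactly when the sum rate of $\mathcal{RD}^{\rm G}_{\rm in}$ is optimal among rotated codes (Proposition 4).

The converse requires a formula for the information that passes through a Haar matrix (Lemma 2). Formulas of this kind were predicted in [11]–[13], the form in [13] being closest to ours. For linear models with i.i.d. priors, cases were proved in [14], [15]. An encoder has no product structure, so we prove a version without one. We borrow the Hamilton–Jacobi viewpoint of [16], Haar integration by parts as in [17], and a covariance estimate familiar from stochastic localization [18].

Section II gives the model. Sections III and IV establish the inner and outer regions. Section V treats symmetric systems, Section VI evaluates an example, and Section VII concludes.

*Notation:* Logarithms are natural. We write $[M]=\{1,\dots,M\}$ and $R(\mathcal S)=\sum_{m\in\mathcal S}R_m$. The letter $n$, with or without a subscript, denotes a standard Gaussian vector in $\mathbb R^N$, with density $\varphi$. The symbol $\imath(X;Y|V)$ denotes the information density **divided by $N$**. We write $X_N\doteq Y_N$ if $X_N-Y_N\to0$ in probability.

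## II. System Model and Rotated Coding Framework

### A. Local Updates

There are $M$ devices. The local and global updates are
$$g_m=p+\sigma_mn_m\in\mathbb R^N,\qquad g=\sum_{m=1}^Mc_mg_m,\qquad c_m=\frac{\sigma_m^{-2}}k,\qquad k=\sum_{m=1}^M\sigma_m^{-2},$$
where $\sigma_m>0$. These are the usual sample-size weights when $\sigma_m^2$ is inversely proportional to the sample size of device $m$.

**Assumption 1.** The vectors $p,n_1,\dots,n_M$ are independent. As $N\to\infty$,

(i) $\|p\|^2/N\to1$ in $L^1$;

(ii) for every $s\ge0$, $\imath(p;\sqrt s\,p+n)$ converges in probability to a constant $\mathcal I(s)$.

**Remark 1.** This is an instance of the correlation model in [1, Assumption 1], with $p$ as the non-isotropic base vector. Condition (ii) is information stability. It holds for every stationary ergodic process of unit power [19], expressed in any orthonormal basis.

### B. Codes

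Device $m$ sends a message $W_m$ that takes at most $e^{N(R_m+o(1))}$ values. A tuple $(R_1,\dots,R_M,D)$ is achievable if the PS can form $\hat g$ with $\limsup_N\mathbb E\|g-\hat g\|^2/N\le D$. As in [1], $\mathcal{RD}^\star$ is the set of tuples achievable when $W_m$ is any function of $g_m$.

**Definition 1.** Let $A$ be a Haar orthogonal matrix independent of $(p,n_1,\dots,n_M)$. In a *rotated code*, $W_m$ is a function of $Ag_m$ alone, and $\hat g$ is a function of $(A,W_1,\dots,W_M)$. The corresponding region is $\mathcal{RD}_{\rm rot}$.

The encoders of [1] have this form. Fixing a good realization of $A$ shows that $\mathcal{RD}_{\rm rot}\subseteq\mathcal{RD}^\star$.

### C. Information Curves

Call $J$ an *information curve* if $e^{2J}$ is concave and nondecreasing and $1\le e^{2J(s)}\le1+s$. Define $\mathcal E(s)=2\mathcal I'(s+)$, using the right derivative.

**Lemma 1.** Suppose that $\mathbb E\|x\|^2/N\to1$ and that $n$ is independent of $(x,V)$. Any pointwise limit of $\frac1NI(x;\sqrt s\,x+n|V)$ is an information curve, and $\mathcal I$ is such a limit. For $s'>s$, the minimum mean squared error per symbol of $p$ given $\sqrt{s'}p+n$ is at most $\mathcal E(s)+o(1)$.

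*Proof.* See Appendix A. ∎

Fix $\bar s=2k+3$. For an information curve $J$, let
$$J^*(\alpha)=\max_{0\le s\le\bar s}\big\{J(s)-\tfrac12\log(1+\alpha s)\big\}.$$
Every one-sided tangent of $e^{2J}$ is a multiple of $1+\alpha s$ for some $\alpha\in[0,1]$. Hence
$$J(s)=\min_{0\le\alpha\le1}\big\{J^*(\alpha)+\tfrac12\log(1+\alpha s)\big\},\qquad0\le s\le\bar s.\tag{1}$$
For $s<\bar s$, one minimizer is given by $\alpha/(1+\alpha s)=2J'(s+)$. The same observation gives $\mathcal E(s)\le1/(1+s)$ for all $s$.

## III. An Inner Region of $\mathcal{RD}_{\rm rot}$

For $r\in[0,\infty)^M$, $\mathcal T\subseteq[M]$ and $\gamma\in[0,k]$, define
$$\gamma_{\mathcal T}(r)=\sum_{m\in\mathcal T}\frac{1-e^{-2r_m}}{\sigma_m^2},\qquad\mathcal D(\gamma)=\frac{k-\gamma}{k^2}+\Big(1-\frac\gamma k\Big)^2\mathcal E(\gamma).$$
Let $\mathcal{RD}_{\mathcal I}$ consist of the tuples for which some $r$ satisfies
$$R(\mathcal S)\ge r(\mathcal S)+\mathcal I(\gamma_{[M]}(r))-\mathcal I(\gamma_{\mathcal S^c}(r))\quad\forall\,\mathcal S\subseteq[M],\qquad D\ge\mathcal D(\gamma_{[M]}(r)).\tag{2}$$
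When $\mathcal I(s)=\frac12\log(1+s)$, this is the region $\mathcal{RD}^{\rm G}_{\rm in}$ of [1], with test-channel variances $q_m=\sigma_m^2/(e^{2r_m}-1)\in(0,\infty]$.

**Proposition 1.** Under Assumption 1, $\mathcal{RD}_{\mathcal I}\subseteq\mathcal{RD}_{\rm rot}$.

*Proof.* See Appendix B. ∎

The scheme is ordinary Gaussian quantization followed by binning. It differs from that of [1] in the bin sizes and in the decoder, which uses $A$ and the law of $p$.

## IV. A Matching Outer Region

**Proposition 2.** Under Assumption 1, $\mathcal{RD}_{\rm rot}=\mathcal{RD}_{\mathcal I}$.

Thus no lattice, sparsification rule or nonlinear map applied to the rotated updates improves on Gaussian quantization and binning.

### A. Three Lemmas

Put $\beta=\sqrt{k(1+k)}$ and $\rho=k/\beta$. The first lemma shows that an arbitrary message interacts with the law of $p$ only through one scalar curve.

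**Lemma 2.** Let $p$ satisfy Assumption 1. Let $y\in\mathbb R^N$ and a finite-valued $W$ satisfy $\|y\|^2/N\doteq1$ and $\imath(p;y,W)\doteq0$. Given $(p,y,W)$, let $A\in SO(N)$ have density proportional to $e^{\beta\langle y,Ap\rangle}$ with respect to Haar measure. Let $y_h=\sqrt h\,y+n_0$, with $n_0$ independent of everything else.

There are random functions $J_N$ on $[0,\bar s]$ and $K_N$ on $[0,1]$, taking values in fixed compact sets of continuous functions, such that for each $h\in[0,1]$,
$$\imath(y;A,y_h|p,W)\doteq J_N(k+h),\qquad\imath(p,y;A,y_h|W)\doteq K_N(h).\tag{3}$$
For every subsequential limit in law $(J,K)$, almost surely $J$ is an information curve and $K(h)=\min_{0\le\alpha\le1}\Phi(h,\alpha)$, where
$$\Phi(h,\alpha)=J^*(\alpha)+\tfrac12\log\big(1+(k+h)\alpha\big)+\mathcal I(\hat\gamma(h,\alpha)),\qquad\hat\gamma(h,\alpha)=k-\frac{\beta^2\alpha}{1+(k+h)\alpha}\in[0,k].$$

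*Proof.* See Appendix C. ∎

The second lemma is an entropy power inequality that holds in probability.

**Lemma 3.** Let $n_0,\dots,n_M$ be standard Gaussian vectors. Suppose that, given a $\sigma$-field $\mathcal F$, they are independent with densities at most $e^{Nr_m}\varphi$, where the $r_m\ge0$ are $\mathcal F$-measurable and $r_0=0$. For constants $a_m$, let $\mathsf q$ be the conditional density of $v=n_0+\sum_{m\ge1}a_mn_m$. For every $\delta>0$, with probability tending to one,
$$\frac1N\log\frac{\varphi(n_0)}{\mathsf q(v)}\ge\frac12\log\Big(1+\sum_{m\ge1}a_m^2e^{-2r_m}\Big)-\delta.$$

*Proof.* See Appendix D. ∎

The third extends a step of the Gaussian CEO converse [2], [3] to general information curves.

**Lemma 4.** Suppose that $r\ge0$, $0\le\gamma\le\gamma_{[M]}(r)$, and
$$R(\mathcal S)\ge r(\mathcal S)+\big[\mathcal I(\gamma)-\mathcal I(\gamma_{\mathcal S^c}(r))\big]^+\qquad\forall\,\mathcal S\subseteq[M].$$
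Then $(R_1,\dots,R_M,\mathcal D(\gamma))\in\mathcal{RD}_{\mathcal I}$.

*Proof.* See Appendix E. ∎

### B. Proof of Proposition 2

*1) Passing to a limit.* Take rotated codes achieving $(R_1,\dots,R_M,D)$. Condition on the better value of $\det A$ and, if necessary, reflect the updates. This leaves $\mathcal I$ unchanged, so we may assume that $A$ is Haar on $SO(N)$.

Set $y=\rho Ag$, so that $\|y\|^2/N\doteq1$. Given $p$ and all the rotated updates, $A$ has density proportional to $e^{\beta\langle y,Ap\rangle}$. Given $y$, the rotated updates are independent of $(p,A)$, so $\imath(p;y,W_{\mathcal T})=\imath(p;y)$.

The density of $y$ given $p$ is a Haar average of Gaussian densities and depends on $p$ only through $\|p\|$. On norms of order $\sqrt N$, its logarithm changes by $O(N\delta)$ when $\|p\|/\sqrt N$ changes by $\delta$. Hence $\imath(p;y)\doteq0$, and Lemma 2 applies to every $W_{\mathcal T}$. Also $\imath(p;W_{\mathcal T})\doteq0$, by the change-of-measure fact in Appendix C.

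Pass to a subsequence on which all the functions from Lemma 2 converge in law, jointly with
$$r_{m,N}=-\tfrac1N\log\mathbb P(W_m|p,A),\qquad d_N=\tfrac1N\|g-\hat g\|^2 .$$
Denote the limits by $J_{\mathcal T},K_{\mathcal T},r_m,d$. Fatou's lemma gives $\mathbb Ed\le D$. The relations below hold almost surely. Those involving $h$ are obtained for rational $h$ and extended by continuity.

*2) Rates.* Put $\Delta_{\mathcal T}=K_{\mathcal T}(0)-J_{\mathcal T}(k)$. By (3) and the chain rule, this is the limit of $\imath(p;A|W_{\mathcal T})\doteq\imath(p;W_{\mathcal T}|A)$. The messages are independent given $(p,A)$, so $-\frac1N\log\mathbb P(W_{\mathcal T}|A)$ has limit $r(\mathcal T)+\Delta_{\mathcal T}$.

A variable with $L$ values has conditional probability below $e^{-N\delta}/L$ with probability at most $e^{-N\delta}$. Apply this to $W_m$ given $(p,A)$, and to $W_{\mathcal S}$ given $(A,W_{\mathcal S^c})$. We obtain
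$$R_m\ge r_m,\qquad R(\mathcal S)\ge r(\mathcal S)+\Delta_{[M]}-\Delta_{\mathcal S^c}.\tag{4}$$

*3) An upper bound on $\Delta_{\mathcal T}$.* Apply Lemma 3 to the rotated noises, with $\mathcal F=\sigma(p,A,W_{\mathcal T})$ and $a_m=\sqrt h\rho c_m\sigma_m$. The exponents are $r_{m,N}$ for $m\in\mathcal T$ and zero otherwise. By (3),
$$J_{\mathcal T}(k+h)-J_{\mathcal T}(k)\ge\tfrac12\log\big(1+h(k-\gamma_{\mathcal T}(r))/\beta^2\big).$$
Define $\alpha_{\mathcal T}$ by $\alpha_{\mathcal T}/(1+k\alpha_{\mathcal T})=2J_{\mathcal T}'(k+)$. Letting $h\downarrow0$ gives $\hat\gamma(0,\alpha_{\mathcal T})\le\gamma_{\mathcal T}(r)$. Since $\alpha_{\mathcal T}$ attains (1) at $s=k$, Lemma 2 yields
$$\Delta_{\mathcal T}\le\mathcal I(\hat\gamma(0,\alpha_{\mathcal T}))\le\mathcal I(\gamma_{\mathcal T}(r)).\tag{5}$$

*4) Distortion.* Now take $\mathcal T=[M]$ and drop this subscript from $J$ and $K$. With probability at least $1-e^{-N\delta}$, the density of $y_h$ given $(A,W_{[M]})$, evaluated at $y_h$, is at least $e^{-N\delta}\varphi(y_h-\sqrt h\rho A\hat g)$. Therefore
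$$K(h)-K(0)\le h\rho^2d/2.\tag{6}$$
Let $\alpha_h$ minimize $\Phi(h,\cdot)$, and put $v_h=\alpha_h/(1+k\alpha_h)$. Concavity of $\mathcal I$ gives
$$K(h)-K(0)\ge\Phi(h,\alpha_h)-\Phi(0,\alpha_h)\ge\tfrac12\log(1+hv_h)+\frac{h\beta^2v_h^2}{2(1+hv_h)}\,\mathcal E(\hat\gamma(h,\alpha_h)).\tag{7}$$
Let $h\downarrow0$ along a sequence on which $\alpha_h$ converges. Its limit $\alpha_0$ minimizes $\Phi(0,\cdot)$. Put $\gamma=\hat\gamma(0,\alpha_0)$, so that $v_h\to(k-\gamma)/\beta^2$. The function $\mathcal E$ is nonincreasing and right-continuous, hence lower semicontinuous. Since $\rho\beta=k$, (6) and (7) give
$$d\ge\mathcal D(\gamma).\tag{8}$$

*5) Conclusion.* By the definition of $J^*$,
$$\Delta_{[M]}=\Phi(0,\alpha_0)-J(k)\ge\mathcal I(\gamma).\tag{9}$$
Suppose that $\alpha_0<\alpha_{[M]}$. Then $J(s)-\frac12\log(1+\alpha_0s)$ has a positive right derivative at $k$, so (9) is strict. Also $\gamma\ge\hat\gamma(0,\alpha_{[M]})$, and this contradicts (5). Hence $\alpha_0\ge\alpha_{[M]}$, which gives $\gamma\le\gamma_{[M]}(r)$.

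Choose a realization with $d\le D$. By (4), (5) and (9), it satisfies the hypotheses of Lemma 4. With (8), this places the tuple in $\mathcal{RD}_{\mathcal I}$. ∎

### C. The Gap to Unrestricted Codes

The next argument is in the spirit of Zamir's rate-loss bound [20].

**Proposition 3.** Under Assumption 1, if $(R_1,\dots,R_M,D)\in\mathcal{RD}^\star$, then
$$\big(R_1+\tfrac32\log2,\ \dots,\ R_M+\tfrac32\log2,\ D\big)\in\mathcal{RD}_{\rm rot}.$$

*Proof.* Along a subsequence, let $r_m=\lim\frac1NH(W_m|p)$ and $\Delta_{\mathcal T}=\lim\frac1NI(p;W_{\mathcal T})$. Expanding $H(W_{\mathcal S}|W_{\mathcal S^c})$ gives (4). The noises are independent given $(p,W_{[M]})$, so the conditional entropy power inequality gives $kD\ge\sum_mc_me^{-2r_m}$.

Define $r'$ by $e^{2r_m'}=1+e^{2r_m}$, and let $\gamma=k/(1+kD)$. Then
$$r'_m\le r_m+\tfrac12\log2,\qquad\gamma_{\mathcal T}(r')=k\sum_{m\in\mathcal T}\frac{c_m}{1+e^{-2r_m}}.$$
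Jensen's inequality gives $\gamma_{[M]}(r')\ge\gamma$. The bound $\mathcal E(\gamma)\le1/\gamma$ gives $\mathcal D(\gamma)\le D$. By data processing and concavity of $e^{2\mathcal I}$,
$$\Delta_{\mathcal T}\le\mathcal I\Big(\sum_{m\in\mathcal T}\sigma_m^{-2}\Big)\le\mathcal I(2\gamma_{\mathcal T}(r'))\le\mathcal I(\gamma_{\mathcal T}(r'))+\tfrac12\log2 .$$

The vector $\tilde g=g+\sqrt Dn$ observes $p$ at signal-to-noise ratio $\gamma$. The distortion constraint gives $I(p;\tilde g|W_{[M]})\le\frac N2\log2+o(N)$. Thus $\mathcal I(\gamma)\le\Delta_{[M]}+\frac12\log2$. Since also $\Delta_{[M]}\ge\Delta_{\mathcal S^c}$,
$$\Delta_{[M]}-\Delta_{\mathcal S^c}\ge\big[\mathcal I(\gamma)-\mathcal I(\gamma_{\mathcal S^c}(r'))\big]^+-\log2 .$$
Apply Lemma 4 to $r'$ and the increased rates, and then Proposition 1. ∎

## V. Sum-Rate Minimization Under Symmetry Assumptions

Let $\sigma_m=\sigma$ for all $m$. This is the symmetric model of [1, Section V], with correlation coefficient $1/(1+\sigma^2)$. Let $R^\star(D)$, $R_{\rm rot}(D)$ and $R_{\rm G}(D)$ be the least sum rates in $\mathcal{RD}^\star$, $\mathcal{RD}_{\rm rot}$ and $\mathcal{RD}^{\rm G}_{\rm in}$.

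**Proposition 4.** Under Assumption 1 with equal noise variances, let $D>0$ and $\gamma_D=\min\{\gamma:\mathcal D(\gamma)\le D\}$. Then
$$R_{\rm rot}(D)=\frac M2\log\frac k{k-\gamma_D}+\mathcal I(\gamma_D).\tag{10}$$
Let $\gamma^{\rm G}_D$ be the value of $\gamma_D$ for a white Gaussian signal. Then $R_{\rm rot}(D)\le R_{\rm G}(D)$, with equality if and only if $\mathcal I(\gamma_D^{\rm G})=\frac12\log(1+\gamma_D^{\rm G})$.

*Proof.* The lower bound in (10) follows from (2) with $\mathcal S=[M]$ and Jensen's inequality. Equal $r_m$ and equal rates attain it. The other constraints hold because $\mathcal I(a\gamma)\ge a\mathcal I(\gamma)$ for $a\in[0,1]$.

The bound $\mathcal E(s)\le1/(1+s)$ gives $\gamma_D\le\gamma_D^{\rm G}$. Together with $\mathcal I(s)\le\frac12\log(1+s)$, this proves the inequality and the necessity of the condition. If the condition holds, concavity forces $e^{2\mathcal I(s)}=1+s$ on $[0,\gamma_D^{\rm G}]$. Then $\gamma_D=\gamma_D^{\rm G}$ and the sum rates agree. ∎

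## VI. Numerical Results

Let $p$ be white Gaussian with variance $1/\theta$ on a known subspace of dimension $\lfloor\theta N\rfloor$, where $0<\theta<1$. Then $\mathcal I(s)=\frac\theta2\log(1+s/\theta)$ and $\mathcal E(s)=1/(1+s/\theta)$.

Fix $\sigma$ and $D\in(0,1)$. Put $a=\frac{\sigma^2}2(\frac1D-1)$ and $b=\frac12\log\frac1D$. As $M\to\infty$, we have $\gamma_D\to\theta(\frac1D-1)$, and (10) gives
$$R_{\rm G}(D)\to a+b,\qquad R_{\rm rot}(D)\to\theta(a+b),\qquad\limsup R^\star(D)\le\theta^2a+\theta b.\tag{11}$$
For the last bound, the devices encode only their projections on the subspace. After scaling, this is the white Gaussian problem in dimension $\theta N$ with noise variance $\theta\sigma^2$. The discarded part adds distortion $(1-\theta)/k\to0$.

**Table I.** The limits (11) in bits per symbol, for $\sigma=1$ and $D=0.01$.

| $\theta$ | Gaussian inner bound of [1] | Best rotated code | Projection code |
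|---|---|---|---|
| 0.5 | 74.7 | 37.4 | 19.5 |
| 0.1 | 74.7 | 7.47 | 1.05 |
| 0.01 | 74.7 | 0.747 | 0.040 |

In this limit, rotated codes improve the Gaussian inner bound by exactly the factor $1/\theta$. As $D\to0$, dropping the rotation gains at least another factor $1/\theta$. This is consistent with Proposition 3 because the rate per device tends to zero.

The additive loss of $\mathcal{RD}_{\rm in}^{\rm G}$ is also unbounded. Fix $M$, take $D=1/k$, and let $\sigma\to0$. The Gaussian rate-distortion function gives $R_{\rm G}(D)\ge\frac12\log(1+k)$. On the other hand, $\gamma_D\le k/2$, so $R_{\rm rot}(D)\le\frac\theta2\log k+O(1)$.

## VII. Conclusion

For an information-stable common signal in independent white Gaussian noises, with inverse-variance weights, we found the exact region of aggregation from randomly rotated updates. It is obtained from the Gaussian region by substituting the signal's own information and estimation-error curves. It approximates the unrestricted region within 1.5 bits per symbol per device. Correlated noises, other weights and efficient decoding are not covered.

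## Appendix A: Proof of Lemma 1

Costa's theorem [21] states that $t\mapsto\exp(\frac2Nh(x+\sqrt t\,n))$ is concave, where $h$ is differential entropy. The function $s\mapsto\exp(\frac2NI(x;\sqrt s\,x+n))$ is a constant multiple of its perspective, so it is concave. Conditioning on $V$ takes a geometric mean, which preserves concavity. Monotonicity and the bound $1+s$ are standard.

Let $\mathsf q$ be the density of $p_s=\sqrt s\,p+n$. Then
$$\imath(p;p_s)=\frac1N\log\frac{\varphi(n)}{\varphi(p_s)}+\frac1N\log\frac{\varphi(p_s)}{\mathsf q(p_s)} .$$
The first term is uniformly integrable by Assumption 1(i). The second exceeds $a$ with probability at most $e^{-Na}$, and so does $-\imath(p;p_s)$. Hence $\imath(p;p_s)$ is uniformly integrable, and $\frac1NI(p;p_s)\to\mathcal I(s)$.

The derivative of the concave function $I(p;p_s)$ is half the minimum mean squared error [22]. Bounding it at $s'$ by the slope over $[s,s']$ proves the last claim. ∎

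## Appendix B: Proof of Proposition 1

Start from a point of (2), and write $\gamma^\circ$ for its value of $\gamma_{[M]}$. Increase all $r_m$ and $R_m$ slightly, so that the rate inequalities for nonempty $\mathcal S$ are strict. Let
$$q_m=\frac{\sigma_m^2}{e^{2r_m}-1},\qquad\tilde R_m=\frac12\log\frac{1+\sigma_m^2+q_m}{q_m}.$$
Let $\nu_m$ be the density of $\mathcal N(0,(1+\sigma_m^2+q_m)\mathbf I)$. Write $\mathsf q$ for densities in the ideal model $u_m=Ag_m+\sqrt{q_m}\,n_m'$.

*Encoding.* Draw $\lceil e^{N(\tilde R_m+2\delta)}\rceil$ codewords from $\nu_m$ and assign them independently to $\lceil e^{NR_m}\rceil$ bins. Encoder $m$ scans the codewords and accepts $u$ with probability
$$\min\big\{1,\ e^{-N(\tilde R_m+\delta)}\mathsf q(u|Ag_m)/\nu_m(u)\big\}.$$
It sends the bin of the first accepted codeword.

In the ideal model, $\frac1N\log(\mathsf q(u_m|Ag_m)/\nu_m(u_m))\doteq\tilde R_m$. So every encoder accepts a codeword with probability tending to one, and the joint law with the accepted codewords is within $o(1)$ of the ideal law in total variation. Given $A$, the sources, and the accepted codewords and their indices, the other codewords are independent with densities at most $2\nu_m$.

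*Decoding.* A sufficient statistic of $u_{\mathcal T}$ observes $Ap$ at signal-to-noise ratio $\gamma_{\mathcal T}$. Assumption 1 therefore gives
$$\frac1N\log\frac{\mathsf q(u_{\mathcal S}|u_{\mathcal S^c},A)}{\prod_{m\in\mathcal S}\nu_m(u_m)}\doteq\kappa_{\mathcal S}:=\tilde R(\mathcal S)-r(\mathcal S)-\mathcal I(\gamma_{[M]})+\mathcal I(\gamma_{\mathcal S^c}).$$
The PS seeks the unique tuple in the received bins for which the left side is at least $\kappa_{\mathcal S}-\delta$ for all nonempty $\mathcal S$. By Markov's inequality, a tuple that is wrong exactly on $\mathcal S$ passes this test with probability at most $2^Me^{-N(\kappa_{\mathcal S}-\delta)}$. Since $\tilde R(\mathcal S)-R(\mathcal S)<\kappa_{\mathcal S}$, the union bound vanishes for small $\delta$.

*Estimation.* In the ideal model, given $(p,A,u_{[M]})$, the $g_m$ are independent Gaussians. Their means are $e^{-2r_m}p+(1-e^{-2r_m})A^\top u_m$ and their variances are $\sigma_m^2e^{-2r_m}$. Since $\sum_mc_me^{-2r_m}=1-\gamma_{[M]}/k$, Lemma 1 shows that $\mathbb E[g|A,u_{[M]}]$ has distortion at most $\mathcal D(\gamma^\circ)+o(1)$.

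Project this estimate on the ball of squared radius $N(2+1/k)$. As $\|g\|^2/N$ is uniformly integrable, events of vanishing probability then contribute $o(1)$ to the distortion. Finally, fix the codebooks, bins and acceptance coins, and let the initial increases tend to zero. ∎

## Appendix C: Proof of Lemma 2

We embed the quantities in (3) in a family indexed by a $2\times2$ matrix. Its limit solves a first-order differential equation, and a monotonicity property makes the solution unique.

We repeatedly use a change-of-measure fact. Suppose that $\Lambda=dP/d\tilde P$ satisfies $\frac1N\log\Lambda\doteq0$ under $P$. Then so does the likelihood ratio $\Lambda'$ on any sub-$\sigma$-field, because
$$P(\Lambda'<e^{-N\delta})\le e^{-N\delta},\qquad P(\Lambda'>e^{2N\delta},\ \Lambda\le e^{N\delta})\le e^{-N\delta}.$$
Consequently, for a fixed observation channel, computing an information density with the prior $\tilde P$ instead of $P$ changes it by $o(1)$ in $P$-probability.

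### 1) Concentration given the hidden variables

Let $\omega=(p,y,W)$, with law $P$. Choose $\delta_N\to0$ slowly. Let $\mathcal A_N$ be the event that $\|p\|^2/N-1$, $\|y\|^2/N-1$ and $\imath(p;y,W)$ are all at most $\delta_N$ in absolute value. Then $P(\mathcal A_N)\to1$.

Under $\tilde P$, let $p$ and $(y,W)$ be independent, each with its own law conditioned on its norm constraint. On $\mathcal A_N$ we have $\log(dP/d\tilde P)=o(N)$ uniformly. Let $x_1,x_2$ be $p,y$ rescaled to norm $\sqrt N$. Their $\tilde P$-law given $W$ is a product measure $\pi_W$.

For $O_1,O_2\in SO(N)$, a scalar $\lambda$ and vectors $\psi_1,\psi_2$, put
$$H(x')=\lambda\langle O_1x_1',O_2x_2'\rangle+\sum_{i=1}^2\langle\psi_i,O_ix_i'\rangle,\qquad\Psi=\frac1N\Big(H(x)-\log\int e^{H}d\pi_W\Big).$$
Fix $\omega$, $\lambda$ and vectors $u_1,u_2,\psi_1,\psi_2$ with $\|u_i\|^2=N$. Let $O_1,O_2$ be independent and uniform subject to $O_ix_i=u_i$. By invariance, the mean of $\Psi$ is a function $f_N(\omega;\lambda,\Gamma)$, where $\Gamma$ is the Gram matrix of the four vectors divided by $N$. We restrict $(\lambda,\Gamma)$ to a sufficiently large compact set.

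On this set, $\Psi$ is bounded and Lipschitz in $\lambda$, $\psi_i/\sqrt N$ and $O_i$ (in operator norm), uniformly in $N$ and $\omega$. Nearby Gram matrices are realized by nearby vectors, and the corresponding $O_i$ can be coupled by small planar rotations. Hence the functions $f_N(\omega;\cdot)$ are uniformly bounded and equicontinuous.

A $1$-Lipschitz function on $SO(N-1)^2$, for the Frobenius metric, has variance $O(1/N)$ [23]. Now let $\lambda$ and the four vectors be random, with $(\lambda,\Gamma)\doteq(\lambda_0,\Gamma_0)$. If the $O_i$ have the above conditional law, then
$$\Psi\doteq f_N(\omega;\lambda_0,\Gamma_0),\tag{12}$$
whatever the law of $\omega$.

For $\lambda=0$, $f_N$ is a sum of two terms. The $i$th depends only on $(\langle u_i,\psi_i\rangle/N,\|\psi_i\|^2/N)$. Call their values at $(s,s+s^2)$ respectively $I_N(s)$ and $J_N(s)$.

We now identify the information densities. Change the prior to $\tilde P$ and replace $p,y$ by $x_1,x_2$ in the likelihood. Each step costs $o(1)$. Take $(O_1,O_2)=(OA,O)$ with $O$ an independent Haar matrix. Given $\omega$, the density of this pair depends only on $\langle O_1x_1,O_2x_2\rangle$, so (12) applies. Laplace's method gives $\langle Ax_1,x_2\rangle/N\doteq\rho$, since $\beta=\rho/(1-\rho^2)$. There are three cases.

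- The density $\imath(p,y;A,y_h|W)$ corresponds to $\lambda=\beta$, $\psi_1=0$, $\psi_2=\sqrt h\,Oy_h$. The resulting value of $f_N$ defines $K_N(h)$.
- The density $\imath(y;A,y_h|p,W)$ corresponds to $\lambda=0$, $\psi_1=0$, $\psi_2=O(\beta Ax_1+\sqrt h\,y_h)$. The two Gram entries tend to $s$ and $s+s^2$ with $s=k+h$, which gives $J_N(k+h)$.
- Likewise $\imath(p;\sqrt s\,p+n)\doteq I_N(s)$. So $I_N\to\mathcal I$ uniformly on $[0,\bar s]$, in probability.

This proves (3).

### 2) A Gaussian family of experiments

Pass to a subsequence on which $f_N(\omega;\cdot)$ converges in law. Fix $f$ in the support of the limit, with corresponding functions $\mathcal I,J,K$. It suffices to prove the claims for this $J$ and $K$.

There are events $\mathcal V_N\subseteq\mathcal A_N$, determined by $\omega$, with $P(\mathcal V_N)\ge1/N$, on which $f_N\to f$ uniformly. **From now on, $\omega$ has law $P(\cdot|\mathcal V_N)$.** Its log-likelihood ratio with respect to $\tilde P$ is still $o(N)$. By (12) and uniform integrability, $J(s)=\lim\frac1NI(x_2;\sqrt s\,x_2+n|W)$ under this law. So $J$ is an information curve.

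Let $\Sigma_t=\begin{pmatrix}1&t\\t&1\end{pmatrix}$ and $\epsilon=1/(1+\bar s)$. Matrices of size $2\times2$ act on pairs of vectors, and $\varphi_G$ is the density of $\mathcal N(0,G\otimes\mathbf I_N)$. For $\epsilon\mathbf I\preceq G\preceq\Sigma_t$, draw, independently of each other and of $\omega$,
$$\xi\sim\mathcal N(0,(\Sigma_t-G)\otimes\mathbf I_N),\qquad\zeta\sim\mathcal N(0,G\otimes\mathbf I_N),$$
and set $z=\xi+\zeta$. Let $L_i=\|z_i\|O_i/\sqrt N$, with $O_1,O_2$ independent and uniform subject to $L_ix_i=z_i$. The observation is $(W,\xi,L)$.

As reference law, take $L_1,L_2$ independent of everything, each a Haar matrix times an independent copy of $\|n\|/\sqrt N$. Write $\mathbb E_0$ for the reference expectation. The density of $L$ given $(\omega,\xi)$ is
$$\mathsf w(x)=\varphi_G(Lx-\xi)/\varphi_{\mathbf I}(Lx).$$
Its density $Z$ given $(W,\xi)$ is the average of $\mathsf w(x')$ over the law of $x$ given $W$. Note that $Z$, as a function, does not involve $t$.

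After the change of prior, $\frac1N\log(\mathsf w(x)/Z)$ equals $\Psi$ with
$$\lambda=-(G^{-1})_{12}\|z_1\|\|z_2\|/N,\qquad\psi_i=\|z_i\|(G^{-1}\xi)_i/\sqrt N.$$
Also $\frac1N\log\mathsf w(x)\doteq-\frac12\log\det G$ and $|\log Z|=O(N+\|z\|^2+\|\xi\|^2)$. Thus (12) gives
$$-\tfrac1N\log Z\to F(t,G)\quad\text{in }L^2,\tag{13}$$
where $F$ is deterministic and continuous. Comparing Gram matrices gives
$$F(0,G)=\mathcal I(s_1)+J(s_2)+\tfrac12\log\det G\qquad\text{for }G^{-1}=\mathbf I+{\rm diag}(s_1,s_2),\tag{14}$$
$$F(\rho,G_h)=K(h)+\tfrac12\log\det G_h\qquad\text{for }G_h^{-1}=\Sigma_\rho^{-1}+{\rm diag}(0,h).\tag{15}$$
Write $F_N=-\frac1N\mathbb E\log Z$ and $\eta=G^{-1}\zeta$. Gaussian tails justify the differentiations below.

### 3) The limit does not depend on $t$

Suppose that $\Xi=\Sigma_t-G\succ0$. Put $\chi=(\Xi^{-1}\xi)_2$, which is independent of $(\xi_1,\zeta)$, and put $\ell=\log Z-\mathbb E\log Z$. Gaussian integration by parts in $\xi$ gives
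$$\partial_t\mathbb E\log Z=\mathbb E[\langle\chi,\eta_1\rangle\ell].$$

Let $\partial$ denote the derivative at $a=0$ along $L_1\mapsto e^{a\Theta}L_1$, where $\Theta=(\chi\xi_1^\top-\xi_1\chi^\top)/(N\Xi_{11})$. Then
$$\partial\log\mathsf w(x)=-\frac{\langle\eta_1,\chi\rangle\langle\xi_1,z_1\rangle-\langle\eta_1,\xi_1\rangle\langle\chi,z_1\rangle}{N\Xi_{11}}=-\langle\chi,\eta_1\rangle+O_{L^2}(1).$$
Here we used that $\langle\xi_1,z_1\rangle-N\Xi_{11}$ and the other three inner products are $O(\sqrt N)$ in $L^4$.

By Haar invariance, $\mathbb E[\ell\,\partial\log\mathsf w(x)]=\mathbb E_0[\partial(Z\ell-Z)]=0$. Therefore $\partial_tF_N=O(\|\ell\|_{L^2}/N)$. By (13), this tends to zero and is locally bounded. By continuity, $F(t,G)=F(G_{12},G)$.

From now on take $t=G_{12}$, so that $\xi_1$ and $\xi_2$ are independent. We regard $F$ as a function on
$$\mathcal G=\{G\succeq\epsilon\mathbf I:\ G_{11},G_{22}\le1,\ G_{12}\ge0\}.$$
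The *gradient matrix* of a function $U$ on $\mathcal G$ is the symmetric matrix $B$ with $B_{ii}=2\partial U/\partial G_{ii}$ and $B_{12}=\partial U/\partial G_{12}$.

### 4) Monotonicity and concentration of overlaps

Let $\mu=\nabla_\xi\log Z$, which is the posterior mean of $\eta$. Put $Q_{ij}=\langle\mu_i,\mu_j\rangle/N$ and $B_N=\mathbb EQ$. Then $0\preceq B_N\preceq G^{-1}$.

With $t$ fixed and $v\in\mathbb R^2$, reveal part of $\zeta$ gradually. That is, replace $(G,\xi)$ by $(G-svv^\top,\xi+v\otimes b_s)$, where $b$ is a Brownian motion. Along this path $Z$ solves the backward heat equation. Girsanov's theorem and Itô's formula give
$$d\log Z=\tfrac12\|v^\top\mu\|^2ds+\langle v^\top\mu,d\hat b\rangle,\qquad d\mu=(\nabla_\xi^2\log Z)(v\otimes d\hat b),\tag{16}$$
where $\hat b$ is a Brownian motion for the observer. There are three consequences.

(a) By Step 3, the gradient matrix of $F_N(G_{12},G)$ is $B_N+o(1)$. Since $\mu$ is a martingale, $B_N$ is nonincreasing in $G_{11}$ and in $G_{22}$, in the semidefinite order. In particular, $F_N$ and $F$ are concave in each diagonal entry.

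(b) We have $\nabla_{\xi_i}\mu_i={\rm Cov}(\eta_i)-(G^{-1})_{ii}\mathbf I$, where ${\rm Cov}$ is the posterior covariance. The Itô isometry with $v=e_i$ gives $\int_{\mathcal G}\mathbb E\|{\rm Cov}(\eta_i)\|_F^2\,dG=O(N)$. Along a further subsequence,
$$\mathbb E\|{\rm Cov}(\zeta)\|_F^2=o(N^2)\quad\text{for almost every }G.\tag{17}$$

(c) Wherever $\partial F/\partial G_{ii}$ exists, $Q_{ii}\to2\partial F/\partial G_{ii}$ in $L^1$. Indeed, take $v=e_i$ and $G^\delta=G-\delta e_ie_i^\top$. By (13) and (16),
$$\tfrac12\int_0^\delta Q_{ii}(s)\,ds\to F(G)-F(G^\delta)\quad\text{in }L^2 .$$
For $s\le\delta$, the martingale property gives
$$\mathbb E|Q_{ii}(s)-Q_{ii}(0)|=O\big((B_{N,ii}(G^\delta)-B_{N,ii}(G))^{1/2}\big).$$
By concavity, this vanishes as $N\to\infty$ and then $\delta\to0$.

### 5) The differential equation

Fix an interior $G$ at which (17) holds and both diagonal derivatives exist. Draw three independent posterior samples $x^a$, and put $\zeta^a=Lx^a-\xi$. Each $\zeta^a$ has the law of $\zeta$, so all normalized inner products below have bounded moments. By this fact and (17),
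$$\langle\zeta_i^a,\zeta_j^a\rangle/N\doteq G_{ij},\qquad\langle\zeta_i^a,\zeta_j^b\rangle/N\doteq(GQG)_{ij}\quad(a\ne b).$$
Let $\Delta=\zeta^1-\zeta^2$, $C_{ij}=\langle\Delta_i,\Delta_j\rangle/(2N)$ and $X^a_{ij}=\langle\Delta_i,\zeta_j^a\rangle/N$. Then
$$C\doteq G-GQG,\qquad X^1\doteq C,\qquad X^2\doteq-C,\qquad X^3\doteq0.\tag{18}$$

Let $E$ range over the $N\times N$ matrices $e_je_l^\top-e_le_j^\top$ with $j<l$. They satisfy
$$\sum_EE^2=-(N-1)\mathbf I,\qquad\sum_E\langle a,Eb\rangle\langle c,Ed\rangle=\langle a,c\rangle\langle b,d\rangle-\langle a,d\rangle\langle b,c\rangle.$$
Rotating $L_1$ and $\xi_1$ together preserves the reference law. Along the generator $E$, the derivative of $\log\mathsf w(x^a)$ is $\lambda_G\langle\zeta_2^a,E\zeta_1^a\rangle$, where $\lambda_G=G_{12}/\det G$.

For a polynomial $\phi$, consider $Z$ times the posterior mean of $\phi(C)\langle\Delta_2,E\Delta_1\rangle$. Its derivative along $E$ has zero reference expectation. Summing over $E$ and dividing by $N^2$ gives
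$$\mathbb E\Big[\phi(C)\Big(\lambda_G(\det X^1+\det X^2-\det X^3)-2C_{12}\Big)\Big]=O(1/N).$$
The error includes the term from differentiating $\phi$, which is $\frac2N\mathbb E[\det C\;\partial\phi/\partial C_{12}]$.

Choose $\phi(C)=\lambda_G\det C-C_{12}$. By (18), $\mathbb E\phi(C)^2\to0$. Direct expansion shows that
$$\phi(G-GQG)=\det G\,(Q_{12}+G_{12}\det Q).$$
Hence $Q_{12}+G_{12}\det Q\doteq0$.

For $B\succeq0$, the equation $B_{12}+G_{12}\det B=0$ is equivalent to
$$B_{12}=-\frac{2G_{12}B_{11}B_{22}}{1+\sqrt{1+4G_{12}^2B_{11}B_{22}}}.\tag{19}$$
By (c), the whole matrix $Q$ therefore converges to a deterministic limit. By (a), this limit is the gradient matrix of $F$ almost everywhere.

Call a continuous function on $\mathcal G$ a *monotone solution* if it is locally Lipschitz in the interior and, on a set of full measure, its gradient matrix satisfies
$$0\preceq B\preceq G^{-1},\qquad\mathsf e(B):=B_{12}+G_{12}\det B=0,\tag{20}$$
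and is nonincreasing in $G_{11}$ and $G_{22}$. Such a function is concave in each diagonal entry. We have shown that $F$ is a monotone solution.

### 6) Uniqueness

Let $U$ and $V$ be monotone solutions that agree on $\{G_{12}=0\}$. We prove $U\ge V$; symmetry then gives equality.

Let $\bar V$ be the average of $V$ over independent uniform shifts of $G_{11}$ and $G_{22}$ in $[-\nu,\nu]$. By concavity, the diagonal derivatives of $V$ depend continuously on $G_{12}$ in $L^1_{\rm loc}$ of the other two variables. By (19), so does the third derivative. Thus $\bar V$ is $C^1$ where $G_{12}>0$.

If $B(s)$ is a monotone family of symmetric $2\times2$ matrices and $s,s'$ are i.i.d., then
$$\mathbb E\det B(s)-\det\mathbb EB(s)=\tfrac12\mathbb E\det\big(B(s)-B(s')\big)\ge0 .$$
Apply this to one shift at a time, as in the proof of Harris's correlation inequality. The gradient matrix $\bar B$ of $\bar V$ then satisfies
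$$\bar B\succeq0,\qquad\bar B_{12}\le0,\qquad\mathsf e(\bar B)\le0.\tag{21}$$

Let $\lambda_-\le\lambda_+$ be the eigenvalues of $G$. For $\delta>0$, minimize
$$U-\bar V+\delta\Big(G_{12}+\frac1{\lambda_--\epsilon-\nu}+\sum_{i=1}^2\frac1{1-\nu-G_{ii}}\Big)$$
over the part of $\mathcal G$ where the denominators are positive. Suppose that a minimizer $G$ has $G_{12}>0$.

At $G$, a $C^1$ function touches $U$ from below. By separate concavity, both diagonal derivatives of $U$ exist at $G$. They are continuous there, because nearby derivatives lie between difference quotients. By (19), the almost-everywhere gradient has a limit at $G$. So $U$ is differentiable at $G$, and its gradient matrix $B$ satisfies (20).

Let $v$ and $w$ be unit eigenvectors for $\lambda_-$ and $\lambda_+$. Then $w_1w_2=-v_1v_2>0$ and $G_{12}=(\lambda_+-\lambda_-)w_1w_2$. The first-order condition says that, for some $\tau>0$, the matrix $B'=B-\tau vv^\top$ satisfies
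$$B'_{12}=\bar B_{12}-\delta,\qquad B'_{ii}\le\bar B_{ii}.$$
Since $\det B'=\det B-\tau w^\top Bw$ and $w^\top Bw\le1/\lambda_+$,
$$\mathsf e(B')=\tau\big(w_1w_2-G_{12}\,w^\top Bw\big)>0.$$

On the other hand, $w^\top B'w\ge0$ and $B'_{12}<0$, so some diagonal entry of $B'$ is positive. Thus $B'_{11}B'_{22}\le\bar B_{11}\bar B_{22}$. Together with $B_{12}'<\bar B_{12}\le0$, this gives $\mathsf e(B')<\mathsf e(\bar B)\le0$, a contradiction.

The minimum therefore lies on $\{G_{12}=0\}$, where $U-\bar V\to0$ uniformly as $\nu\to0$. Letting $\delta\to0$ and then $\nu\to0$ proves $U\ge V$.

### 7) The solution

For $\alpha\in[0,1]^2$, let $\mathsf A={\rm diag}(\alpha)$, and define
$$S_\alpha(G)=\tfrac12\log\det\big(\mathsf A+(\mathbf I-\mathsf A)G\big),\qquad U(G)=\min_\alpha\big\{\mathcal I^*(\alpha_1)+J^*(\alpha_2)+S_\alpha(G)\big\}.$$
By (1) and (14), $U=F$ on $\{G_{12}=0\}$.

Put $l_i=\alpha_i/(1-\alpha_i)$, treating $\alpha_i=1$ by continuity. Then
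$$S_\alpha(G)=\tfrac12\log\det(G+{\rm diag}(l))+\tfrac12\sum_i\log(1-\alpha_i).$$
Its gradient matrix $B_\alpha=(G+{\rm diag}(l))^{-1}$ satisfies (20). The function $U$ is Lipschitz. Wherever it is differentiable, its gradient matrix equals $B_\alpha$ for every minimizer $\alpha$.

All mixed second derivatives of $S_\alpha$ in $(l_1,l_2,G_{11},G_{22})$ have the form $-\frac12(B_\alpha)_{ij}^2$, so the objective is submodular. Suppose that $\alpha$ minimizes at $G$, and $\alpha'$ at a point $G'$ obtained by increasing diagonal entries. Then $\alpha\wedge\alpha'$ minimizes at $G$ and $\alpha\vee\alpha'$ at $G'$. Hence the gradient matrix is nonincreasing, and $U$ is a monotone solution. Step 6 gives $F=U$.

Finally, $G_h\in\mathcal G$ for $h\le1$, and $G_h^{-1}-\mathbf I=\begin{pmatrix}k&-\beta\\-\beta&k+h\end{pmatrix}$. Therefore
$$S_\alpha(G_h)-\tfrac12\log\det G_h=\tfrac12\log\big(1+(k+h)\alpha_2\big)+\tfrac12\log\big(1+\alpha_1\hat\gamma(h,\alpha_2)\big).$$
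Minimizing over $\alpha_1$ by (1), and using (15), gives $K(h)=\min_{\alpha_2}\Phi(h,\alpha_2)$. ∎

## Appendix D: Proof of Lemma 3

Condition on $\mathcal F$. Put $a_0=1$ and $V=\sum_{m\ge0}a_m^2e^{-2r_m}$. The set $\mathcal B=\{\mathsf q>(2\pi eV)^{-N/2}e^{N\delta}\}$ has volume at most $(2\pi eVe^{-2\delta})^{N/2}$.

Discard the events $\|n_m\|^2<N(1-\delta)$, whose unconditional probabilities vanish. The remaining sub-probability densities satisfy $f_m\le(2\pi e\cdot e^{-2r_m-\delta})^{-N/2}$.

The Brascamp–Lieb–Luttinger inequality [24] states that $\int\mathbf 1_{\mathcal B}(\sum a_mv_m)\prod f_m(v_m)\,dv$ does not decrease when every factor is replaced by its symmetric decreasing rearrangement. After this replacement, the integral of the other factors over all variables except $v_m$ is symmetric decreasing in $v_m$. So we may further replace each $f_m$ by the uniform density on a centered ball with the stated height.

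A ball of volume $(2\pi e\tau)^{N/2}$ has squared radius $N\tau(1+o(1))$. By Chebyshev's inequality, the weighted sum of the independent uniform vectors has squared norm $NVe^{-\delta}(1+o(1))$ in probability, uniformly in $r$. The rearrangement of $\mathcal B$ has squared radius at most $NVe^{-2\delta}(1+o(1))$. Hence $\mathbb P(v\in\mathcal B)\to0$. Since $\frac1N\log\varphi(n_0)\doteq-\frac12\log(2\pi e)$ and $\delta$ is arbitrary, the lemma follows. ∎

## Appendix E: Proof of Lemma 4

The vectors $r$ satisfying the hypotheses form a compact set. Choose one that minimizes $r([M])$. It suffices to show that $\gamma_{[M]}(r)=\gamma$, so suppose that $\gamma_{[M]}(r)>\gamma$.

Let $s_0$ be the least $s$ with $\mathcal I(s)=\mathcal I(\gamma)$, and put $\tilde{\mathcal I}(s)=\mathcal I(\min\{s,s_0\})$. This function is concave. It is strictly concave on $[0,s_0]$, where $e^{2\mathcal I}$ is concave and strictly increasing. The hypotheses say that
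$$\varsigma(\mathcal T):=R(\mathcal T^c)-r(\mathcal T^c)-\mathcal I(\gamma)+\tilde{\mathcal I}(\gamma_{\mathcal T})\ge0\qquad\forall\,\mathcal T\subseteq[M].$$
Call $\mathcal T$ *blocking* if $\varsigma(\mathcal T)=0$ and $\gamma_{\mathcal T}\le s_0$.

If two blocking sets had $\gamma_{\mathcal T\setminus\mathcal T'}>0$ and $\gamma_{\mathcal T'\setminus\mathcal T}>0$, strict concavity would give $\varsigma(\mathcal T\cap\mathcal T')+\varsigma(\mathcal T\cup\mathcal T')<0$. So the intersections of the blocking sets with the support of $r$ are nested. Each blocking set has $\gamma_{\mathcal T}<\gamma_{[M]}$. Hence some $m$ with $r_m>0$ lies in no blocking set. A small decrease of this $r_m$ preserves all the hypotheses, contradicting minimality. ∎
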